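# The value of recall in a bandit problem with infinitely many arms

Claude

*Autonomous unpublished manuscript*

A known number $n$ of trials is to be allocated among infinitely many Bernoulli arms whose parameters are independent and uniform on $(0,1)$. The least expected number of failures is known to be asymptotic to $\sqrt{2n}$. We determine it up to a bounded additive error: it equals $\rho_n-\frac16\ln\ln n+O(1)$, where $\rho_n$ is the value of a stopping problem for a single arm. Among strategies that never return to a discarded arm, the least expected number is $\rho_n+O(1)$. We give strategies that attain both values.

*Key words and phrases.* Bandit problems, nonrecalling strategies, optimal stopping, sequential tests.

## 1. Introduction.

A decision maker has $n$ trials and an unlimited supply of Bernoulli arms. Arm $j$ fails with probability $q_j$, where $q_1,q_2,\dots$ are unobserved, independent and uniform on $(0,1)$. The arm used at each trial may depend on $n$ and on all earlier outcomes. A strategy is *nonrecalling* if it never goes back to an arm that it has left. Let $R_n$ be the least expected number of failures over all strategies, and $R_n^\circ$ the least over nonrecalling strategies.

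Berry, Chen, Zame, Heath and Shepp (1997) placed $R_n$ asymptotically between $\sqrt{2n}$ and $2\sqrt n$. Bonald and Proutière (2013) showed that $R_n\sim\sqrt{2n}$ by means of a nonrecalling two-target strategy. Their upper and lower bounds differ by a positive power of $n$. Chan and Hu (2018) reached the same leading term with confidence bounds and considered other reward distributions.

These results do not say how much is lost by forbidding recall. Under geometric discounting nothing is lost, because a discarded arm has no larger index than a new one [Gittins (1989); Banks and Sundaram (1992)]. For finite horizons, Farias and Madan (2008) and Guha and Munagala (2013) give nonrecalling strategies that earn a constant fraction of the optimal reward.

In this paper we find both $R_n$ and $R_n^\circ$ to within a bounded number of failures. Let $F_t$ be the number of failures in the first $t$ trials of one arm, and define
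$$\rho_n=\min_{\tau}\frac{2n\,EF_\tau}{E\tau+nP(\tau=n)},\tag{1}$$
where the minimum is over stopping times $1\le\tau\le n$ of that arm. We do not have a closed form for $\rho_n$, but it can be computed by bisection, each step being a backward induction over the $O(n^2)$ pairs $(t,F_t)$. We prove that
$$R_n=\rho_n-\tfrac16\ln\ln n+O(1),\qquad R_n^\circ=\rho_n+O(1).\tag{2}$$
Thus the best expected failure proportion is determined to within $O(1/n)$, and no nonrecalling strategy is optimal to that accuracy.

Informally, the term $\frac16\ln\ln n$ arises as follows. Suppose that an arm's estimated failure rate exceeds $\rho_n/n$ by a small fraction $x$. The optimal test discards it when the posterior expected loss from doing so has fallen to about $x^{-2}$. A share of about $x/\{2\ln(\rho_nx^3)\}$ of this loss can be recovered by comparing the arm with the one eventually accepted. Integrating over $x$ gives the stated term.

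Several tools are borrowed. Comparing one arm with a known alternative goes back to Bradt, Johnson and Karlin (1956). Adding such comparisons over arms is the Lagrangian method of Whittle (1988). Screening an arm at its first few failures is the idea of Bonald and Proutière (2013). The test in Lemma 1 is a crude relative of those of Lai (1988), and Lemma 2 is the one-sided test of Wald (1947).

Section 2 studies a single arm. Section 3 proves the two lower bounds in (2). Sections 4 and 5 give the matching nonrecalling and recalling strategies.

## 2. A single arm.

Throughout, $n$ is large and $C,c$ are positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. A subscript $q$ on $P$ or $E$ means that the failure probability is fixed. Put
$$N=\rho_n,\qquad \zeta=N/n,\qquad \delta=N^{-1/3},\qquad m=\lceil4\delta^{1/2}n\rceil .$$
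The *gap* of an arm is $\xi=q/\zeta-1$, and its prior density is $\zeta$. The arm is *good* if $\xi<0$ and *bad* otherwise.

A *test* is a stopping time $1\le\tau\le n$. It *rejects* if $\tau<n$ and *accepts* if $\tau=n$. It is *wrong* if it rejects a good arm or accepts a bad one. Its loss is
$$\mathcal L(\tau)=(q-\zeta)\tau+\tfrac12\zeta\tau1\{\tau<n\},$$
which equals $(\xi+\frac12)\zeta\tau$ on rejection and $N\xi$ on acceptance. Since $EF_\tau=E(q\tau)$, definition (1) says that
$$\min_\tau E\mathcal L(\tau)=0.\tag{3}$$

From (3), $0\ge E(q-\zeta)^+-n\zeta^2/2$. Also $\rho_n\le EF_\tau/P(\tau=n)$ for every $\tau$. Rejecting at the first failure if it comes within $\lceil\sqrt n\rceil$ trials, and accepting otherwise, gives $\rho_n\le2\sqrt n+2$. Hence
$$\tfrac12\le n\zeta^2\le5,\qquad \zeta\asymp\delta^3 .$$

We begin with two auxiliary rules. Let
$$w_d(\xi)=\ln(2+|\xi|/d)\,\{(d+|\xi|)^{-2}+(d+|\xi|)^{-1}\},\qquad w=w_\delta .$$

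**LEMMA 1.** *There is a constant $B$ with the following property. For $B\delta\le d\le\delta^{1/2}$ there is a rule that accepts or rejects after $S_d\le\lceil4dn\rceil$ trials, and for each $q$ there is an event $\mathcal M$ with $P_q(\mathcal M)\lesssim\{\delta/(d+|\xi|)\}^{10}$, outside which:*

(a) *rejection implies $S_d\le n\xi/4$, and acceptance implies $n\xi\le S_d/2$;*

(b) $S_d\lesssim nd^3w_d(\xi)$.

PROOF. For $i\ge0$ with $d_i=2^id\le1/\zeta$, let
$$t_i=\lceil nd^3(i+1)(d_i^{-2}+d_i^{-1})/32\rceil,\qquad \hat\xi_i=F_{t_i}/(\zeta t_i)-1 .$$
For large $B$ the rounding at most doubles $t_i$. The $t_i$ are nonincreasing and $t_0\le nd/8$. Go through the indices in decreasing order. Reject at time $t_i$ if $\hat\xi_i\ge d_i$, and accept if $\hat\xi_i\le-d_i$. If no decision results, accept at time $\lceil4dn\rceil$.

Let $i^*$ be the largest $i$ with $2d_i\le|\xi|$, or $0$ if there is none. Let $\mathcal M$ be the event that $|\hat\xi_i-\xi|>d_i/2$ for some $i\ge i^*$. For such $i$ we have $|\xi|<4d_i$, so Bernstein's inequality gives
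$$P_q(\mathcal M)\le2\sum_{i\ge i^*}\exp\{-c(d/\delta)^3(i+1)\}.$$
As $d_{i^*}\asymp d+|\xi|$, this yields the stated probability for large $B$.

Outside $\mathcal M$, a decision is reached by time $t_{i^*}$ unless $|\xi|<2d$. A rejection implies $\xi\ge d/2$, and an acceptance at some $t_i$ implies $\xi<0$. These facts give (a) and (b). □

Write $S_*=S_{B\delta}$ and $e(\xi)=N|\xi|P_q(S_*\text{ is wrong})$. Lemma 1 and integration give
$$\zeta E_qS_*\lesssim w(\xi),\qquad e(\xi)\lesssim\frac{\delta^7}{(\delta+|\xi|)^9}\lesssim w(\xi),\qquad (1+|\xi|)w(\xi)\lesssim\delta^{-2},\qquad Ew(\xi)\lesssim\delta^2.\tag{4}$$
To *cut off* $\tau$ by $S_d$ means to reject at $\tau$ if $\tau<S_d$, and otherwise to adopt the decision of $S_d$.

**LEMMA 2.** *For $0<r<1$ and $h>0$ let $\sigma(r,h)=\inf\{t:F_t\ge rt+h\}$. Then*
$$(q-r)E_q\sigma(r,h)\le h+1\quad(q>r),\qquad P_q(\sigma(r,h)<\infty)\le e^{-2h(1-q/r)}\quad(q<r).$$

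PROOF. The first bound follows from Wald's identity. For the second take $a=2(1-q/r)$. Since $e^a-1\le a/(1-a/2)=ar/q$, the process $e^{a(F_t-rt)}$ is a supermartingale. □

A *state* $s=(t,k)$ records $k$ failures in $t$ trials. Write $E_s$ for conditional expectation given $s$, and put $u=\zeta t$. Compared with rejecting at $s$, rejecting after $\sigma$ more trials reduces the loss by $-(\xi+\frac12)\zeta\sigma$. Accepting reduces it by $(\zeta-q)(n-t)+u/2$. Let $g(s)\ge0$ be the largest conditional expected reduction. By (3), $g(0,0)=0$.

Let $t\le m$, and let $\sigma\le\infty$ be a stopping time of the trials that follow $s$. Cut off $\sigma$ by a copy of $S_*$ started at $s$. Checking the possible decisions for good and for bad arms gives
$$g(s)\ge E_s\big[(\zeta-q)^+\{\sigma\wedge(n-t)\}-\zeta(\xi^++\tfrac12)(\sigma\wedge S_*)-e(\xi)\big].\tag{5}$$

Let $U$ be the event that the first $n_1=\lfloor\delta/\zeta\rfloor$ trials are successes. Then $P(U)\lesssim\delta^2$, while $P_q(U)\ge1-\delta$ for a good arm. Put $Y=(\xi^-\wedge\frac1{20})1_U$.

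**LEMMA 3.** *Let $\tau$ be a test.*

(a) *If $0\le z\le m$ and $\tau\le n-z$, then*
$$E[(q-\zeta)\tau]\ge\tfrac12(1-\delta)z\zeta^2+\zeta E[Y(n-z-\tau)]+\zeta E[\tau(\xi^+\wedge1)]-C\delta^2 .$$

(b) $nE[(\zeta-q)^+;\tau<n]\lesssim E\mathcal L(\tau)+\delta$.

(c) *If $E\mathcal L(\tau)\le\delta^2$, then $\zeta E[\tau;\tau<n]\lesssim\delta^2$ and $P(\tau\text{ is wrong})\lesssim\zeta\delta$.*

PROOF. Suppose first that $\tau<n_1$ on $U$. A good arm then has $E_q\tau\le n_1+\delta n$, so $E[(\zeta-q)^+\tau]\lesssim\delta$. Separating the first trial gives
$$E[(q-\zeta)\tau]\ge\tfrac12+\zeta E[\tau(\xi^+\wedge1)]-C\delta .$$
The first two terms on the right of (a) total at most $\frac14+o(1)$. So (a) and (b) hold, and the hypothesis of (c) fails.

Otherwise $\tau\ge n_1$ on $U$. Let $\nu$ be the time of the fourth failure if that is at most $\delta^{1/2}/\zeta$, and let $\nu=n$ if not. A good arm has $P_q(\nu<n)\le\delta^2$. Moreover
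$$E[q(\nu\wedge S_*);U]\le5P(U)+E[qS_*;\nu=n]\lesssim\delta^2 .$$
For the last step, use (4) when $\xi\le\delta^{-3/4}$. For larger $\xi$, $P_q(\nu=n)$ is smaller than any fixed power of $\delta$.

Apply (5) at $(0,0)$ to the stopping time that equals $\tau\vee\nu$ on $U$ and $\tau$ elsewhere. By (4) and the two bounds just obtained,
$$E[(q-\zeta)^+(\tau\wedge S_*)-(\zeta-q)^+\tau]\ge E[(\zeta-q)^+(n-\tau);U]-C\delta^2 .$$
Since $(q-\zeta)^+(\tau-S_*)^+\ge\zeta\tau(\xi^+\wedge1)-\zeta S_*$, it follows that
$$E[(q-\zeta)\tau]\ge E[(\zeta-q)^+(n-\tau);U]+\zeta E[\tau(\xi^+\wedge1)]-C\delta^2 .$$
This gives (a) and the first assertion of (c). Adding $\frac12\zeta E[\tau;\tau<n]$ to both sides also gives
$$\tfrac12NE[\xi^-;U,\tau<n]+NE[\xi^+\wedge1;\tau=n]\le E\mathcal L(\tau)+C\delta^2,$$
from which (b) follows. In (c), this inequality bounds the probability of a wrong decision with $|\xi|>\delta$, except for good arms outside $U$. The remaining cases have probability $O(\zeta\delta)$. □

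REMARK. Let $\tau_0$ be the smaller of $n_1$ and the time of the first failure, so that $E[(q-\zeta)\tau_0]\to1$. The proof shows that an optimal test is at least $\tau_0$, whence $n\zeta^2/2\ge1-o(1)$ by (3). Applied to $\tau_0$ itself, it gives $n\zeta^2/2\le1+o(1)$. Hence $\rho_n\sim\sqrt{2n}$.

We end this section with some posterior estimates. For a state with $t\ge1$ put
$$x=k/u-1,\qquad\lambda=ux,\qquad\ell=ux^2/2,\qquad\Lambda=NE_s\xi^- .$$
The posterior density of $\xi$ is $f(\xi)=\zeta(t+1)P_q(F_t=k)$. It is log-concave, and
$$(\ln f)'(\xi)=\frac{u(x-\xi)}{(1+\xi)(1-q)}.\tag{6}$$
Suppose that $u\ge\frac12$. The mean and variance of the beta distribution give
$$E_s(\xi-x)^2\lesssim1/u\qquad(x\le1).\tag{7}$$
Stirling's formula gives $f(x)\asymp\sqrt u$ for $|x|\le\frac12$. So by (6),
$$f(\xi)\asymp\sqrt u\,\exp\{-(1+O(x))u(x-\xi)^2/2\}\qquad(\delta\le x\le\tfrac14,\ |\xi|\le2x).\tag{8}$$

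For $2\delta\le x\le1$ define
$$H=H(x)=\ln(Nx^3),\qquad\varepsilon=\varepsilon(x)=x^{1/2}+H^{-1/3},\qquad\varphi(x)=\frac1{2xH(x)} .$$
Note that $\delta/x=e^{-H/3}$. We fix a large constant $B_1$ and a small constant $x_0$, so that $\varepsilon$ is as small as needed on $[B_1\delta,x_0]$. The constants against which $\varepsilon$ must be small will not depend on $B_1$ or $x_0$. Over either $[2\delta,1]$ or $[2B_1\delta,x_0/2]$,
$$\int\varphi(x)\,dx=\tfrac16\ln\ln n+O(1),\qquad\int\varepsilon(x)\varphi(x)\,dx=O(1).\tag{9}$$

## 3. Arbitrary strategies.

We first bound what can be gained by returning to an arm after a good arm has been found. Define
$$v(s,y)=\max_{0\le\sigma\le n-t}E_s[(\zeta-q-\zeta y1\{q<\zeta\})\sigma],\qquad v_0=v(s,0),\qquad\bar v=\int_0^1v(s,y\wedge\tfrac1{20})\,dy,$$
where $\sigma$ is a stopping time. Put $\Delta(s)=(\bar v-0.99\,g(s))^+$.

**LEMMA 4.** *If $s$ is the state at a stopping time $\tau\ge1$, then*
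$$E[\Delta(s);\tau\le m]\le\zeta(\tfrac16\ln\ln n+C).$$

PROOF. Comparing integrands gives
$$v(s,y)\le(1-y)v_0,\qquad v(s,y)\le NE_s(\xi^--y)^+,\qquad\bar v\le0.96\,v_0\le0.96\,\Lambda.\tag{10}$$
Fix a state with $1\le t\le m$ and $\Delta(s)>0$. Taking $\sigma=\infty$ in (5) gives $g\ge0.99\Lambda-C\delta^{-2}$. Hence $\Lambda\lesssim\delta^{-2}$. We consider three cases.

*Case 1: $u\ge\frac12$, $x\le x_0$, and either $x\le B_1\delta$ or $\ell\le1$.*

If $x\le\sqrt{2/u}$, then $E_s\xi^-\gtrsim|x|+u^{-1/2}$. Indeed, for $x\ge-\frac12$, (6) shows that $f\gtrsim\sqrt u$ on the interval of length $u^{-1/2}/8$ ending at $x\wedge0$. For $x<-\frac12$, $f$ decreases beyond $-\frac12$ and $(\ln f)'\le-\frac16$ beyond $-\frac14$, so $P_s(\xi<-\frac14)\gtrsim1$. Thus $\Lambda\lesssim\delta^{-2}$ gives $|x|+u^{-1/2}\lesssim\delta$. The same conclusion is immediate if $\sqrt{2/u}<x\le B_1\delta$.

By (7), $E_s\xi^2\lesssim\delta^2$. By (10), $\bar v\lesssim NE_s\xi^2$. Therefore
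$$\Delta(s)\lesssim\delta^{-1}P_s(|\xi|\le C\delta).\tag{11}$$

*Case 2: $B_1\delta<x\le x_0$ and $\ell>1$.*

Integrating (8) over $[-1/\lambda,0]$ gives
$$\Lambda\gtrsim Nx\,\ell^{-3/2}e^{-(1+Cx)\ell}\gtrsim Nx\,e^{-1.1\ell}.\tag{12}$$
As $\Lambda\lesssim\delta^{-2}$, we get $\ell\ge H/4$. By (7), $P_s(|\xi-x|>\varepsilon x)\lesssim\varepsilon$.

Use (5) with $\sigma=\sigma(\zeta(1+x/2),\varepsilon/x)$. By Lemma 2 its positive term is at least $\varepsilon(1-C\varepsilon)\Lambda$. We bound the subtracted terms on three ranges of $\xi$.

For $\xi\ge3x/4$, Lemma 2 bounds the sampling term by $(\varepsilon/x+1)(\xi+\frac12)/(\xi-x/2)$. This is $O(\varepsilon x^{-2})$, and it is at most $\varepsilon(1+C\varepsilon)x^{-2}$ when $\xi\ge(1-\varepsilon)x$. Also $e(\xi)\lesssim x^{-2}e^{-7H/3}$. So this range contributes at most $\varepsilon(1+C\varepsilon)x^{-2}$.

By (4) and (8), the range $x/10\le\xi<3x/4$ contributes $O(Hx^{-2}e^{-\ell/20})=O(\varepsilon^2x^{-2})$.

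By (4), (8) and log-concavity, the range $\xi<x/10$ contributes $O(\delta^{-2}e^{-0.8\ell})$. By (12),
$$\delta^{-2}e^{-0.8\ell}\lesssim e^{-\ell/15}\Lambda^{2/3}x^{-2/3}\lesssim\varepsilon^2(\Lambda+x^{-2}).$$
Altogether,
$$g(s)\ge\varepsilon\{(1-C\varepsilon)\Lambda-(1+C\varepsilon)x^{-2}\}.$$

On the other hand $(\ln f)'\ge\lambda$ on $(-1,0]$. So $v(s,y)\le\Lambda e^{-\lambda y}$, and
$$\bar v\le(1+C\varepsilon)\Lambda/\lambda\lesssim\varepsilon^2\Lambda .$$
Thus $\Delta(s)>0$ forces $\Lambda\le(1+C\varepsilon)x^{-2}$. Now (12) gives $\ell\ge(1-C\varepsilon)H$, and so
$$\Delta(s)\le\frac{1+C\varepsilon}{2x\ell}\le(1+C\varepsilon)\varphi(x).$$
Since $P_s(|\xi-x|>\varepsilon x)\lesssim\varepsilon$, we obtain
$$\Delta(s)\le E_s[(1+C\varepsilon(\xi))\varphi(\xi);\,2\delta\le\xi\le1].\tag{13}$$

*Case 3: $x>x_0$, or $k=0$ and $u<\frac12$.*

Let $M=\ln n$ and $X=E_s(1+\xi)=(k+1)/\{\zeta(t+2)\}$. Put $x'=x/2$ if $k\ge1$, and $x'=X$ if $k=0$. Then $x'\ge x_0/2$ and $x'\asymp X$. Chernoff's bound on $P_q(F_t=k)$ gives
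$$f(\xi)\lesssim e^{-ck}/X\qquad(\xi\le x').$$
If $k>CM$, then $\Delta(s)\le\Lambda\le\zeta$. So assume $k\lesssim M$.

By (6), $f\asymp f(0)$ on $[-1/M,1/M]$, and hence $f(0)\lesssim M^2\Lambda/N$. The integral of $w$ is $O(1/\delta)$ over that interval and $O(M^2)$ outside it. Therefore
$$E_s[w(\xi);\xi\le x']\lesssim\delta^2M^2\Lambda+M^2e^{-ck}/X.\tag{14}$$
Use (5) with $\sigma=\sigma(\zeta(1+x_0/4),h)$, where $h$ is a large constant. Lemma 2 and (4) give
$$g\ge0.99\Lambda-C-CE_s[w(\xi);\xi\le x'].$$
So $\Delta(s)>0$ implies $\Lambda\lesssim1+M^2e^{-ck}/X$, and in particular $f(0)\lesssim M^4/N$. But $\binom tk\ge(t/k)^k$ gives $f(0)\ge(CX)^{-k-1}$, a bound that also holds for $k=0$. Thus either $X\ge M^8$ or $k\gtrsim M/\ln M$. In both cases $M^2e^{-ck}\lesssim X^{1/4}$, and so $\Lambda\lesssim1$.

Next use (5) with a rule $\sigma$ that attains $v_0$. Since $v_0\ge0$, we have $E_s[(q-\zeta)^+\sigma]\le\Lambda$, so $\zeta E_s[\sigma;\xi>x']\lesssim1/X$. With (14),
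$$v_0-g\lesssim D:=X^{-3/4}+\delta^2M^2 .$$
As $0.99g<0.96v_0$, it follows that $v_0\lesssim D$.

Suppose that $X$ exceeds a large constant, and that $\sigma$ attains $v(s,y)>0$. Let $t'\ge1$ be the value of $\sigma$ when all further trials succeed. The Paley–Zygmund inequality gives $P_s(q\ge\zeta X/2)\ge\frac18$, and a good arm has $E_q\sigma\le t'+n\zeta t'$. Hence
$$c\min(1,\zeta Xt')\le E_s[(q-\zeta)^+\sigma]<E_s[(\zeta-q)^+\sigma]\le C\zeta t' .$$
For large $X$ the minimum must equal $1$. Then $\zeta E_s[\sigma;q<\zeta]\ge c$, so $v_0\ge cy$. Thus $v(s,y)=0$ for $y>CD$, and $\bar v\lesssim D^2$.

For bounded $X$ we have $\Delta(s)\le\Lambda\lesssim1$. So throughout Case 3, by Jensen's inequality,
$$\Delta(s)\lesssim X^{-3/2}+\zeta\lesssim E_s(2+\xi)^{-3/2}+\zeta.\tag{15}$$

The sum of the bounds in (11), (13) and (15) is the posterior expectation of one fixed nonnegative function of $\xi$. By (9), its prior expectation is at most $\zeta(\frac16\ln\ln n+C)$. □

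The loss $\mathcal L$ charges $\zeta/2$ for each trial of a rejected arm. The next lemma shows that this charge can be capped at little cost. Let
$$\omega(\xi)=(1+|\xi|/\delta)^{-9/8},$$
so that $E\omega(\xi)\lesssim\zeta\delta$.

**LEMMA 5.** *Let $0\le z\le m$ and $0<\gamma\le\delta^{1/2}$, and let $1\le\tau'\le\tau\le n-z$ be stopping times. Suppose that $\tau'$ depends on the arm alone, while $\tau$ may also use outside information independent of the arm. Let $Y'\in[0,\frac1{20}]$ be determined by that information. Suppose that its law is within $O(\delta)$ in total variation of that of $V\wedge\frac1{20}$, where $V$ is uniform on $(0,1)$. Put*
$$Z=(q-\zeta)\tau+\zeta Y'(\tau-\tau')1\{q<\zeta\}+\zeta\min\{\tau'/2,\ \gamma\omega(\xi)(n-\tau')\}.$$
*Then*
$$EZ\ge\tfrac12z\zeta^2-C\delta z/n-C\delta^2(1+\gamma/\delta)^{-2}-\zeta(\tfrac16\ln\ln n+C).$$
*If $\tau=\tau'$, the term $\frac16\ln\ln n$ may be omitted.*

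PROOF. If $\gamma/\delta$ is below a fixed large constant, the result follows from Lemma 3(a). Otherwise let $d=\delta^{2/3}\gamma^{1/3}$ and $S=S_d$. Since $|\xi|\lesssim\delta^{-3}$ and $d\le\delta^{5/6}$, Lemma 1(b) gives, outside $\mathcal M$,
$$S\lesssim nd(1+|\xi|/d)^{-9/8}\le n\gamma\omega(\xi)(\delta/\gamma)^{7/24}.$$
So $S\le n\gamma\omega(\xi)/2$ there.

Let $\theta$ be $\tau'$ cut off by $S$, and put
$$Z'=(q-\zeta+\zeta Y'1\{q<\zeta\})(\tau-\tau')1\{\tau'<S\}.$$
We claim that outside $\mathcal M$,
$$Z\ge\mathcal L(\theta)+z(\zeta-q)^+1\{\theta=n\}+Z'.\tag{16}$$
If $\tau'<S$, the minimum in $Z$ is $\tau'/2$ and (16) is an equality. If $\tau'\ge S$, there are three possibilities.

(i) $S$ rejects, so that $n\xi\ge4S$. If $\tau'\le n/2$, the minimum is at least $S/2$. If $\tau'>n/2$, then $(q-\zeta)(\tau'-S)\ge\zeta\xi n/4\ge\zeta S$.

(ii) $S$ accepts and $\xi\le0$. Then $Z\ge(q-\zeta)(n-z)$.

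(iii) $S$ accepts and $\xi>0$. Then $\xi\le S/(2n)$, so the minimum is at least $\xi(n-\tau')$.

Each possibility gives (16). On $\mathcal M$, (16) fails by at most $CN(d+|\xi|)$. The expected shortfall is therefore $O(\delta^{10}d^{-8})=O(\delta^2(\delta/\gamma)^{8/3})$.

By Lemma 3(b),
$$zE[(\zeta-q)^+;\theta=n]\ge\tfrac12z\zeta^2-C(z/n)\{E\mathcal L(\theta)+\delta\}.$$
Since $z/n\to0$ and $E\mathcal L(\theta)\ge0$, this settles the case $\tau=\tau'$.

In general, let $s$ be the state at $\tau'$. On $\{\tau'<S\}$ we could continue optimally instead of rejecting. So (3) gives $E\mathcal L(\theta)\ge E[g(s);\tau'<S]$. Also $v_0\le g(s)+CE_sw(\xi)$, by (4) and (5). Averaging over $Y'$,
$$EZ'\ge-E[\bar v+C\delta v_0;\tau'<S]\ge-(0.99+C\delta)E\mathcal L(\theta)-E[\Delta(s);\tau'<S]-C\delta^3 .$$
The total coefficient of $E\mathcal L(\theta)$ remains positive, and Lemma 4 completes the proof. □

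**THEOREM 1.** *For the uniform prior and a known horizon $n$,*
$$R_n\ge\rho_n-\tfrac16\ln\ln n-C\qquad\text{and}\qquad R_n^\circ\ge\rho_n-C.$$

PROOF. Take an optimal strategy in the class concerned. We may suppose that it is nonrandomized and introduces arms in numerical order. We may also suppose that its expected number of failures $R$ is at most $N$.

Generate all outcomes of all arms in advance. Let $K$ be the number of arms used and $\tau_j$ the number of trials of Arm $j$. Let $T_j$ be the number of trials before its first use, and put $z_j=T_j\wedge m$. Given the other arms, the event $\{j\le K\}$ and the time $T_j$ are determined, and $\tau_j\le n-z_j$ is a stopping time of Arm $j$. We have
$$R-N=E\sum_{j\le K}(q_j-\zeta)\tau_j.\tag{17}$$

*Step 1: preliminary bounds.* A new arm fails at once with probability $\frac12$, so $EK\le2N$. Summing Lemma 3(a) in (17) gives
$$E\sum_{j\le K}z_j/n\lesssim\delta^{-1},\qquad\zeta E\sum_{j\le K}Y_j(n-z_j-\tau_j)\lesssim\delta^{-1}.\tag{18}$$
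Consider the good arms $j\le K$ with $\tau_j\le n/2$. By (18), the expected number of them with $Y_j\ge\delta$ is $O(\delta)$. The expected number with $Y_j<\delta$ is at most $2\zeta\delta EK=O(\delta)$.

Let $G<G'$ be the indices of the first two good arms. At most one arm has $\tau_j>n/2$, so the expected number of good arms $j$ with $G<j\le K$ is $O(\delta)$. Each new arm is good with probability $\zeta$. Therefore
$$E(K-G)^+\lesssim\delta/\zeta.\tag{19}$$

*Step 2: choosing an inequality for each arm.* Let $G_j$ be the least good index exceeding $j$, and write $\omega_k=\omega(\xi_k)$. Given all the arms, mark each Arm $k$ independently with probability $\omega_k$. Call $j$ *isolated* if $j\le G$ and no arm among $1,\dots,G_j$, other than possibly $j$, is marked. This property does not depend on Arm $j$.

For $j\le G\wedge K$, let $\tau_j'$ be the number of trials of Arm $j$ before Arm $G_j$ is first used, with $\tau_j'=\tau_j$ if $G_j>K$. Let $\gamma_j$ be the least of $\delta^{1/2}$ and the gaps $\xi_k$ with $k<G_j$, $k\ne j$. These gaps are almost surely positive.

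If $j\le K$ is not isolated, apply Lemma 3(a). If it is isolated, condition on that event, on the index $G_j$ and on the other arms below $G_j$. Then apply Lemma 5 with $z_j,\gamma_j,\tau_j',\tau_j$ and $Y'=Y_{G_j}$. The outside information consists of the arms from $G_j$ onward. The law of $Y'$ is as required, because a good arm is marked or lies outside $U$ with probability $O(\delta)$.

To add the errors, note that
$$\sum_{j\ne k}E[\omega_k;\,j\le G,\ k\le G_j]\le E\omega(\xi)\sum_{j\ne k}(1-\zeta)^{\max(j,k)-2}\lesssim\delta/\zeta.\tag{20}$$
By (19) and (20), the expected number of used arms that are not isolated is $O(\delta/\zeta)$. Also
$$(1+\gamma_j/\delta)^{-2}\le\delta+\sum_{k<G_j,\,k\ne j}\omega_k,$$
and $EG=1/\zeta$. So the errors carrying a factor $\delta^2$ total $O(\delta^3/\zeta)=O(1)$. Those of order $\delta z_j/n$ total $O(1)$ by (18). The last error term of Lemma 5 totals at most $\frac16\ln\ln n+C$.

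Let $b_j$ be the probability, given the arms, that $j$ is isolated. We obtain
$$R-N\ge E(A_1+A_2+A_3-D_1-D_2)-\tfrac16\ln\ln n-C,$$
where
$$A_1=\frac\zeta2\sum_{j\le K,\ j\text{ good}}z_j,\qquad A_2=\zeta Y_{G'}(n-z_{G'}-\tau_{G'})1\{G'\le K\},$$
$$A_3=\zeta\sum_{k\le K}(1-b_k)\tau_k(\xi_k^+\wedge1),\qquad D_1=\zeta Y_{G'}(\tau_G-\tau_G')1\{G'\le K\},$$
$$D_2=\zeta\sum_{j\le G\wedge K}b_j\min\{\tau_j'/2,\ \gamma_j\omega_j(n-\tau_j')\}.$$
In writing $A_1$ we again used the fact that a new arm is good with probability $\zeta$.

*Step 3: $D_1+D_2\le A_1+A_2+A_3$.* The trials counted by $\tau_G-\tau_G'$ come after time $T_{G'}$ and are not trials of Arm $G'$. Hence $D_1\le A_2$.

Given the arms, $b_j\omega_j$ is the probability that $j$ is both isolated and marked. These events are disjoint, and each prevents any other arm from being isolated. Therefore
$$\sum_jb_j\omega_j\le1,\qquad\sum_{j\ne k}b_j\omega_j\le1-b_k .$$
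For a good index $i\le K$, the terms of $D_2$ with $G_j=i$ total at most $\zeta\min(T_i/2,\delta^{1/2}n)\le\zeta z_i/2$. So $A_1$ covers all terms with $G_j\le K$.

If $G_j>K$, then $n-\tau_j'=\sum_{k\le K,\,k\ne j}\tau_k$, and $\gamma_j\le\xi_k^+\wedge1$ for each such $k$. These terms total at most
$$\zeta\sum_{k\le K}\tau_k(\xi_k^+\wedge1)\sum_{j\ne k}b_j\omega_j\le A_3 .$$
This proves the bound on $R_n$. For a nonrecalling strategy $\tau_j'=\tau_j$, so the term $\frac16\ln\ln n$ does not appear. □

## 4. Nonrecalling strategies.

Let $\tau^*$ reject at the first time $1\le t<n$ at which $g=0$, and accept if there is none. By backward induction, $\tau^*$ attains (3). From now on, $\theta$ denotes $\tau^*$ cut off by $S_d$ with $d=\delta^{1/2}$. Its decision is known after at most $m$ trials.

The *repeated-test strategy* applies $\theta$ to Arms $1,2,\dots$ in turn and uses the first accepted arm for all remaining trials.

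**THEOREM 2.** *For the uniform prior and a known horizon $n$, the repeated-test strategy has at most $\rho_n+C$ expected failures.*

PROOF. Outside $\mathcal M$, Lemma 1(a) gives $\mathcal L(\theta)\le\mathcal L(\tau^*)$. Indeed, a rejection by $S_d$ costs no more than acceptance or a later rejection. An acceptance by $S_d$ costs no more than a rejection at time $S_d$ or later. On $\mathcal M$ the difference is $O(N(d+|\xi|))$. Hence $E\mathcal L(\theta)\lesssim\delta^{10}d^{-8}=\delta^6$, and Lemma 3(c) applies.

Let $p=P(\theta=n)$. Ignoring the horizon, let $J$ be the first accepted arm, and let $T$ be the total number of trials of the arms rejected before it. Arm $J$ is independent of those arms. By Lemma 3(c), $p=\zeta(1+O(\delta))$, and the law of $-\xi_J$ is within $O(\delta)$ of the uniform law on $(0,1)$ in total variation. In particular $Eq_J\ge(1-C\delta)\zeta/2$. Also
$$ET=E[\theta;\theta<n]/p\lesssim\delta^2n,\qquad P(T>m)\lesssim\delta^{3/2}.\tag{21}$$
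The definition of $\mathcal L$ gives
$$E[q\theta;\theta<n]/p+nEq_J=N+\tfrac12\zeta ET+E\mathcal L(\theta)/p,$$
so $Eq_J\lesssim\zeta$.

If $T>m$, the first rejection after time $m$ comes by time $2m$, and the search then starts afresh. So $E(T-n)^+\le P(T>m)ET\lesssim\delta^{7/2}n$.

The expected number of failures is at most
$$\frac{E[q\theta;\theta<n]}p+Eq_J\,E(n-T)^+=N+\frac{E\mathcal L(\theta)}p+\Big(\frac\zeta2-Eq_J\Big)ET+Eq_J\,E(T-n)^+ .$$
Each of the last three terms is bounded above by a constant. □

## 5. Recalling strategies.

We now show that an arm that has just been rejected retains a definite chance of being good. Call a state *eligible* if
$$B_1\delta\le x\le x_0,\qquad\ell\ge H(x)/100,\qquad u\le\delta^{-2},\qquad g(s)>0 .$$

**LEMMA 6.** *At an eligible state, $\ell\le(1+C\varepsilon)H$ and*
$$Nf(-a)\ge(1-C\varepsilon)\lambda^2x^{-2}e^{-(1+C\varepsilon)\lambda a}\qquad(0\le a\le\varepsilon x).$$

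PROOF. Continue from $s$ as $\tau^*$ does. Let $\sigma\ge1$ be the number of further trials until rejection, with $\sigma=\infty$ on acceptance. The posterior mean of $\xi$ at a rejection is nonnegative, since otherwise acceptance would be better. Hence
$$0<g(s)\le E_s[u/2-(N-u)\xi;\ \sigma=\infty]-\tfrac12\zeta E_s[\sigma;\sigma<\infty].$$
Put $b=u/N\le\delta$, $t'=\lfloor nx\rfloor$ and $I=[(1-\varepsilon)x,(1+\varepsilon)x]$. The quantity $u/2-(N-u)\xi$ is always at most $N(b-\xi)^+$. On $I$ it is at most $-\zeta t'/2$. By (7), $P_s(\xi\in I)\ge1-C\varepsilon$. So with $\mu=\inf_{\xi\in I}E_q(\sigma\wedge t')\ge1$,
$$(1-C\varepsilon)\zeta\mu/2\le NE_s[(b-\xi)^+;\sigma>t'].\tag{22}$$

Let $q'$ have gap in $I$, and let $q''$ have gap $b-a$ with $a>0$. The Kullback–Leibler divergence of one trial under $q'$ from one trial under $q''$ is
$$\kappa\le\frac{(q'-q'')^2}{2q''(1-q')}\le(1+C\varepsilon)\frac{\zeta(x+a)^2}{2(1+b-a)} .$$
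For the trials stopped at $\sigma\wedge t'$, the divergence is $\kappa E_{q'}(\sigma\wedge t')$. It is at least $E_{q'}W-\ln E_{q''}e^W$ for every function $W$ of those trials. Taking $W=(\ln\varepsilon)1\{\sigma>t'\}$ and using Markov's inequality,
$$(1-\varepsilon)P_{q''}(\sigma>t')\le\{\kappa+\ln(1/\varepsilon)/t'\}\,E_{q'}(\sigma\wedge t').$$
Here $\ln(1/\varepsilon)/t'\lesssim\zeta x^2e^{-H}\ln H\lesssim\varepsilon\zeta x^2$. Substituting in (22) and cancelling $\mu$ gives
$$1-C\varepsilon\le N\int_0^{1+b}a(x+a)^2\,\frac{f(b-a)}{1+b-a}\,da .$$
By (6), the logarithmic derivative of $f(\xi)/(1+\xi)$ is at least $(1-C\varepsilon)\lambda$ on $(-1,b]$. Since $1/(\lambda x)=1/(2\ell)\lesssim\varepsilon$, we conclude that
$$Nf(b)\ge(1-C\varepsilon)\lambda^2x^{-2}=(1-C\varepsilon)u^2.\tag{23}$$

Together with (8), this gives $e^{(1-C\varepsilon)\ell}\lesssim Nu^{-3/2}\lesssim e^H$, which is the first assertion. Consequently $\lambda b=4\ell^2e^{-H}\lesssim\varepsilon$. The second assertion now follows from (23), because $(\ln f)'\le(1+C\varepsilon)\lambda$ on $[-\varepsilon x,b]$. □

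Call an arm eligible if $\theta$ rejects it and its state one trial before the rejection is eligible. For such an arm, $x$, $\lambda$ and $\varepsilon$ refer to that state. Give it the score
$$\Gamma=\{(1-C_1\varepsilon)\varphi(x)-C_1x^{-1/2}\}^+,$$
where $C_1$ is a large constant. All other arms have score $0$.

The *one-recall strategy* follows the repeated-test strategy until Arm $J$ has been used $m$ times. Write $r=\zeta(1-y)$ for the posterior mean of $q_J$ at that moment. If $T\le2m$ and some rejected arm has a positive score, select the one with the largest score. If moreover
$$0\le y\le y_1:=\lambda^{-1}\ln(1/\varepsilon),$$
use the selected arm for $\sigma(r,h)$ further trials, where $h=\lambda x^{-1/4}$, or until the horizon if that comes first. All other remaining trials go to Arm $J$.

**THEOREM 3.** *For the uniform prior and a known horizon $n$, the one-recall strategy has at most $\rho_n-\frac16\ln\ln n+C$ expected failures.*

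PROOF. We estimate the saving over the repeated-test strategy.

*Step 1: the selected arm saves at least its score.* Condition on the records of the rejected arms and on $y\in[0,y_1]$. Note that $y_1\le\varepsilon x/2$. There are $n'\ge n-3m$ trials left. Let $q$ be the parameter of the selected arm. By Lemma 2, the expected saving is
$$E[(r-q)\{\sigma(r,h)\wedge n'\}]\ge n'E[(r-q)^+\{1-e^{-2h(1-q/r)}\}]-h-1 .$$
The arm's last trial before rejection multiplied its posterior density on $[-x,0]$ by at least $1-Cx$. So the density bound of Lemma 6 still holds. With $\lambda'=(1+C\varepsilon)\lambda$, the saving is at least
$$(1-C\varepsilon)\frac{\lambda^2}{x^2}\int_0^{\varepsilon x/2}a(1-e^{-2ha})e^{-\lambda'(y+a)}\,da-h-1\ \ge\ (1-C\varepsilon)x^{-2}e^{-\lambda'y}-h-1 .$$

For a good arm, Bernstein's inequality shows that the posterior mean after $m$ trials differs from its parameter by more than $\zeta\delta$ with probability at most $2\exp(-c\delta^{-1/2})$. The law of $-\xi_J$ is within $O(\delta)$ of uniform. Hence $P(0\le y\le a)=a+O(\delta)$, uniformly for $0\le a\le\frac12$.

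Since $\lambda\delta=2\ell e^{-H/3}\lesssim\varepsilon$, averaging over $y$ gives a saving of at least
$$\frac{1-C\varepsilon}{\lambda x^2}-Chy_1\ge(1-C\varepsilon)\varphi(x)-Cx^{-1/2}.$$
For large $C_1$ this is at least the score of the selected arm.

*Step 2: a new arm has $E\Gamma\ge\zeta(\frac16\ln\ln n-C)$.* Fix a gap $\xi\in[2B_1\delta,x_0/2]$. Evaluate $H$ and $\varepsilon$ at $\xi$, and let $t_*=\lceil H/(30\zeta\xi^2)\rceil$.

By Lemma 3(c), some $q''$ with gap in $(-\xi,0)$ is rejected with probability $O(\delta/\xi)=O(e^{-H/3})$. Under $q''$, the likelihood ratio of $q$ to $q''$ for $t_*$ trials has second moment at most $\exp(5\zeta t_*\xi^2)\lesssim e^{H/6}$. The Cauchy–Schwarz inequality gives
$$P_q(\theta\le t_*)\lesssim e^{-H/12}\lesssim\varepsilon .$$
The maximal inequality for the reverse martingale $F_t/t$ gives
$$P_q\Big(\sup_{t\ge t_*}\Big|\frac{F_t}{\zeta t}-1-\xi\Big|>\varepsilon\xi\Big)\lesssim\frac1{H\varepsilon^2}\le\varepsilon .$$

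Outside these two events, an arm with $\zeta\theta\le\delta^{-2}$ is eligible. Here $g>0$ at time $\theta-1$ because $\tau^*$ had not yet stopped. Such an arm has $\Gamma\ge(1-C\varepsilon)\varphi(\xi)-C\xi^{-1/2}$.

Finally, Lemma 3(c) gives $P(\xi>0,\ \zeta\theta>\delta^{-2})\lesssim\zeta\delta$, while $\varphi\lesssim1/\delta$. Integrating over $\xi$ and using (9) proves Step 2.

*Step 3: one recall is enough.* An eligible arm has $\Gamma\lesssim1/x$. By (7), at its rejection the posterior probability of $x/2\le\xi\le2x$ is at least $\frac12$. Hence
$$E\sqrt\Gamma\lesssim E[\xi^{-1/2};0<\xi\le1]\lesssim\zeta .$$
For nonnegative numbers, $\max_j\Gamma_j\ge\sum_j\Gamma_j-\sum_{i<j}\sqrt{\Gamma_i\Gamma_j}$. Since $J$ is geometric with parameter $p=\zeta(1+O(\delta))$,
$$E\max_{j<J}\Gamma_j\ge\frac{E\Gamma}p-\Big(\frac{E\sqrt\Gamma}p\Big)^2\ge\tfrac16\ln\ln n-C,$$
where an empty maximum is $0$. Scores are $O(1/\delta)$, so by (21) the event $\{T>2m\}$ contributes only $O(\delta^{1/2})$ to this expectation. The total expected saving is thus at least $\frac16\ln\ln n-C$. Theorem 2 completes the proof. □

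Theorems 1, 2 and 3 together give the result stated in Section 1.

**COROLLARY 1.** *For Bernoulli arms with independent uniform parameters on $(0,1)$ and a known horizon $n\to\infty$, the least expected failure proportion over all strategies is*
$$\frac{\rho_n}n-\frac{\ln\ln n}{6n}+O\Big(\frac1n\Big).$$
*Over nonrecalling strategies it is $\rho_n/n+O(1/n)$. In particular, $R_n^\circ-R_n=\frac16\ln\ln n+O(1)$.*

REMARK. We do not know whether $R_n^\circ-R_n-\frac16\ln\ln n$ converges. The constants in the proofs have not been optimized, and other priors have not been treated.

## References

BANKS, J. S. and SUNDARAM, R. K. (1992). Denumerable-armed bandits. *Econometrica* **60** 1071–1096.

BERRY, D. A., CHEN, R. W., ZAME, A., HEATH, D. C. and SHEPP, L. A. (1997). Bandit problems with infinitely many arms. *Ann. Statist.* **25** 2103–2116.

BONALD, T. and PROUTIÈRE, A. (2013). Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *Advances in Neural Information Processing Systems* **26**.

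BRADT, R. N., JOHNSON, S. M. and KARLIN, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* **27** 1060–1074.

CHAN, H. P. and HU, S. (2018). Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

FARIAS, V. and MADAN, R. (2008). Irrevocable multi-armed bandit policies. arXiv:0806.4133.

GITTINS, J. C. (1989). *Multi-armed Bandit Allocation Indices.* Wiley, New York.

GUHA, S. and MUNAGALA, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

LAI, T. L. (1988). Nearly optimal sequential tests of composite hypotheses. *Ann. Statist.* **16** 856–886.

WALD, A. (1947). *Sequential Analysis.* Wiley, New York.

WHITTLE, P. (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* **25A** 287–298.
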